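# Characterising a lossless linear-optical network with $n+1$ input patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-optical network can be characterised by injecting known patterns of laser light and recording the power at its outputs. The PhaseLift protocol of Suess et al. recovers the transfer matrix one row at a time, and was conjectured to need about $4n$ patterns for $n$ modes. No row-by-row method can work with fewer than about $2n$. We show that for lossless networks the exact number is $n+1$, only one more than is needed when all output phases are measured. Generic sets of $n+1$ patterns determine the network, even in the presence of unknown losses at every port. With $n$ patterns, even adaptively chosen, almost every lossless network remains ambiguous. We also give a non-adaptive protocol that reconstructs any lossless network from $n+1$ patterns in polynomial time. With $(1+\lambda)n$ patterns, for any fixed $\lambda>0$, its noise amplification is independent of $n$ and its photon cost is of optimal order.

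## Introduction

### Motivation

A phase-stable linear-optical network (LON) on $n\ge2$ modes maps input amplitudes $\alpha\in\mathbb C^n$ to output amplitudes $M\alpha$. The transfer matrix $M$ is unitary when the network is lossless. In a characterisation experiment, all output powers can be read in parallel, but each new input pattern requires the source to be reconfigured. The number $m$ of patterns is therefore a basic measure of cost.

Rahimi-Keshari et al. [2] use $2n-1$ input configurations, of which $n-1$ involve a phase scan. Suess et al. [1] cast the task as phase retrieval and prove that $m=Cn$ random patterns give a stable reconstruction. They ask which patterns to use and how many are needed, and conjecture $C=4$ for their protocol.

We answer both questions for lossless networks. The gain comes from using the orthogonality of the rows of $M$ to supply information that would otherwise have to be measured.

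### Background: row-by-row phase retrieval

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $M_j$ for the $j$-th row of $M$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Unit vectors $\alpha_1,\dots,\alpha_m$ produce the data
$$
y_{jl}=|M_j\alpha_l|^2+\epsilon_{jl}. \tag{1}
$$
These data cannot distinguish $M$ from $DM$ when $D$ is a diagonal unitary. We call such matrices *equivalent*. Following [1], we measure error and noise by
$$
\operatorname{dist}(M',M)=\min_D\|M'-DM\|,\qquad 
\epsilon_j=\sum_l|\epsilon_{jl}|,\qquad 
\epsilon^{\rm tot}=\Big(\sum_j\epsilon_j^2\Big)^{1/2}.
$$

For fixed $j$, Eq. (1) is a phase retrieval problem. PhaseLift [3,4] fits a positive semidefinite matrix to the data in $\ell_1$-loss and returns its rescaled leading eigenvector.

**Theorem 1** ([4, Theorem 1.3]; [1, Theorem 5 and the bound following it]). *There is an integer constant $C_0$ with the following property. Take $C_0b$ independent uniform unit vectors in $\mathbb C^b$. With probability at least $1-Ce^{-cb}$, for every $x\ne0$ and every noise vector $\epsilon$, the PhaseLift estimate obeys*
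$$
\min_\theta\|x^\sharp-e^{i\theta}x\|\le C\|\epsilon\|_{\ell_1}/\|x\| .
$$

Applied to each row of a unitary, this gives the guarantee $\operatorname{dist}(M^\sharp,M)\le C\epsilon^{\rm tot}$ of [1].

Treating the rows separately has known limits. Distinguishing all unit vectors up to phase takes at least $4n-O(\log n)$ intensities [5]. Recovering almost every vector is possible with $2n$ intensities [6], and Xu recently proved that $2n$ are necessary [7]. Knowing the norm saves at most one.

Unitarity has been used before, to fix some of the parameters or to constrain a numerical fit [8,9]. Unitary process tomography can work with $n$ probe states [10], and PhaseLift has been adapted to unitaries [11], but both approaches require freedom to choose the output measurement. Here the outputs go directly to power meters. The closest mathematical result is Karabegov's theorem [12], which implies that the moduli of the entries of a generic unitary determine it locally, up to row and column phases.

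## Joint reconstruction of a lossless LON

Our first result settles the number of patterns in the absence of noise. Given the inputs, a *twin* of $M$ is an inequivalent matrix that produces the same intensities.

**Theorem 2 (Exactly $n+1$ patterns).** *Let $n\ge2$.*

*(a) Fix any unitary $U$ and draw $n+1$ inputs independently and uniformly from the unit sphere. Almost surely, $U$ has no unitary twin.*

*(b) Consider the networks $D_1UD_2$, with $U$ unitary and $D_1,D_2$ positive diagonal. For almost every $(D_1,U,D_2)$ and almost every choice of $n+1$ inputs, $D_1UD_2$ has no twin in this class.*

*(c) Under any measurable rule for choosing $n$ inputs, even an adaptive one, almost every unitary has a unitary twin.*

Part (b) allows unknown losses at all $2n$ ports. That model has $n^2+n-1$ parameters up to equivalence, and the experiment returns $n^2+n$ numbers. For comparison, even full knowledge of the output fields requires $n$ inputs, since $n-1$ inputs do not reveal the phase acquired by the unprobed direction.

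It is essential that the network is fixed before the inputs are drawn. Suppose two non-parallel unit rows give the same intensities. Complete each to an orthonormal basis of the plane they span, and append a common orthonormal basis of its complement. The resulting unitaries are twins. By [5], a single set of inputs that works for *all* unitaries therefore needs at least $4n-O(\log n)$ patterns.

### Measuring one quadrature

To obtain an algorithm, we superpose weak probes on a co-propagating reference beam. This is standard in transmission-matrix measurements [13], where each probe is repeated at several phases. For almost all directions, we will measure only one quadrature.

Let $U$ be the unknown unitary, let $R$ be a Haar-random unitary chosen by the experimenter, and put $d=n-1$. Choose the diagonal unitary $D$ so that
$$
M=DUR=(\,r\mid Z\,),\qquad r\in\mathbb R_{>0}^n,\quad Z\in\mathbb C^{n\times d}.
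$$
The input $R\binom{1}{\delta f}$, with $f\in\mathbb C^d$, produces the intensities
$$
r_j^2+2\delta r_j\operatorname{Re}(Z_jf)+\delta^2|Z_jf|^2. \tag{2}
$$

Ignore the last term for a moment. The $n$ choices $f=0,e_1,\dots,e_d$ then reveal $r$ and $\operatorname{Re}Z$. The Cartan decomposition gives $Z=O_1e^{i\Theta}O_2$, with real isometries $O_1,O_2$ and diagonal $\Theta$. For generic $Z$, a singular value decomposition of $\operatorname{Re}Z=O_1(\cos\Theta)O_2$ determines everything except the signs of the angles. One more input, $f=-ie_1$, reveals a column of $\operatorname{Im}Z$ and fixes these signs.

Two obstacles remain. The quadratic term in (2) must be removed, which we do iteratively. More seriously, the reference leaves some outputs nearly dark, and those rows of $X=\operatorname{Re}M$ cannot be measured stably.

To deal with dark outputs, put $\Sigma=M^TM$. Since $2X^TM=\Sigma+I$ and $2X\Sigma=M\Sigma+M$, the relation $w=Mv$ implies
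$$
v':=2X^Tw-v=\Sigma v,\qquad w':=2Xv'-w=Mv'. \tag{3}
$$
Thus $X$ turns one known input–output pair into another, with no further measurement. Let $V$ consist of the first $s+1$ columns of the identity, and suppose $W=MV$ is known. At each step of (3), we add a known pair $(Vu,Wu)$ that cancels the field at the dark outputs. The identity $W^\dagger w=V^Tv$ tells us what that field is. The dark rows of $X$ are then never needed.

### Measurement ensembles

The protocol has integer parameters $1\le s\le d$, $0\le k<n$ and $L\ge2$, and a real parameter $K\ge L$. Their values are fixed in Appendix C. We set $\delta=2^{-9}K^{-8}$.

To a vector $\phi=(\phi',\phi'')\in\mathbb R^d\times\mathbb R^s$ we associate $f=\phi'-i(\phi'',0)\in\mathbb C^d$ and the *reference input*
$$
\alpha=(1+\delta^2\|f\|^2)^{-1/2}\,R\binom1{\delta f}.
$$
Then $\operatorname{Re}(Z_jf)=\langle x_j,\phi\rangle$, where $x_j\in\mathbb R^{d+s}$ consists of $\operatorname{Re}Z_j$ and the first $s$ entries of $\operatorname{Im}Z_j$. The pair $(r_j,x_j)$ contains both $X_j$ and $W_j$.

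*Minimal ensemble.* Take $s=1$ and $k=0$. The vectors $\phi_l$ are $0$ and the standard basis of $\mathbb R^n$. This gives exactly $n+1$ inputs.

*Redundant ensemble.* Given $\lambda\in(0,1]$, take $s=\lfloor\lambda n/(3+2C_0)\rfloor$. The $\phi_l$ are $s$ zero vectors and $d+2s$ independent $\mathcal N(0,I/n)$ vectors. Add $C_0(s+1)$ *seed inputs* $RVu$, with independent uniform unit vectors $u\in\mathbb C^{s+1}$. This gives at most $(1+\lambda)n$ inputs.

**Protocol 3 (Joint reconstruction).** If $k\ge1$, first apply PhaseLift to the seed data to estimate each row of $W$ up to phase. Set $\tilde M=0$ and repeat the following steps $T$ times.

1. For each $j$, let $\tilde Z_j$ be the last $d$ entries of $\tilde M_j$. Find $(\hat p_j,\hat q_j)\in\mathbb R\times\mathbb R^{d+s}$ minimising the following sum over the reference inputs:
$$
\sum_l\Big|\frac pn+\frac{\langle q,\phi_l\rangle}{\sqrt n}+\delta^2|\tilde Z_jf_l|^2-(1+\delta^2\|f_l\|^2)\,y_{jl}\Big|. \tag{4}
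$$

2. Let $B$ index the $k$ smallest $\hat p_j$, and let $G$ be its complement. Write $P_B,P_G$ for the coordinate projectors. For $j\in G$, put
$$
p_j^+=\max(\hat p_j,1/K),\qquad \hat r_j=\sqrt{p_j^+/n},\qquad \hat x_j=\hat q_j\big/\big(2\delta\sqrt{p_j^+}\big),
$$
and read off $\hat X_j$ and $\hat W_j$. For $j\in B$, set $\hat X_j=0$ and let $\hat W_j$ be the PhaseLift estimate.

3. Consider matrices $v_t,w_t\in\mathbb C^{n\times n}$ and $u_t\in\mathbb C^{(s+1)\times n}$, for $1\le t\le L$, all of operator norm at most $K^2$. Put $v_0=w_0=0$. Subject to $v_L=I$ and to $P_Bw_t=0$ for $t<L$, minimise $\sum_{t,i}\|\rho_t^{(i)}\|$, where
$$
\begin{aligned}
\rho_t^{(1)}&=v_t-Vu_t+v_{t-1}-2\hat X^Tw_{t-1},\\
\rho_t^{(2)}&=P_G(w_t-\hat Wu_t+w_{t-1})-2\hat X(v_t-Vu_t),\\
\rho_t^{(3)}&=V^Tv_t-\hat W^\dagger w_t .
\end{aligned} \tag{5}
$$

4. Project each row of $w_L$ onto the unit ball and call the result $\tilde M$.

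Return $M^\sharp=\tilde MR^\dagger$.

Each round solves $n$ linear programs and one semidefinite program with $O(Ln^2)$ variables.

### Performance guarantees

**Theorem 4 (Efficient and stable reconstruction).** *Fix any unitary $U$. With the probability stated below, Protocol 3 satisfies*
$$
\operatorname{dist}(M^\sharp,U)\le\kappa\,\epsilon^{\rm tot}+2^{-T}\sqrt n
$$
*simultaneously for all noise arrays.*

*(a) For the minimal ensemble of $n+1$ inputs and any $\gamma\in(0,1)$, we can take $\kappa=(n/\gamma)^C$. The probability is at least $1-\gamma$.*

*(b) For the redundant ensemble of at most $(1+\lambda)n$ inputs, we can take $\kappa=(2/\lambda)^C$. The probability is at least $1-\kappa e^{-n/\kappa}$.*

*In both cases $L\le\kappa$, so all programs have polynomial size.*

Part (b) gives an error bound of the same form as [1], with the unspecified oversampling constant replaced by any number above one. The saving in patterns costs only a constant factor in light, and the device need not be exactly lossless.

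**Corollary 5 (Shot noise and imperfect devices).** *Fix $\lambda$ and let $n$ be large enough. Let the device have transfer matrix $M_0$ with $\|M_0\|_{\rm op}\le1$, and let $U$ be a nearest unitary. Divide a mean photon number $N$ equally among the inputs of the redundant ensemble, and count photons. With probability at least $0.9$,*
$$
\operatorname{dist}(M^\sharp,M_0)\le C\kappa\Big(\|M_0-U\|+\sqrt{n^3/N}\Big)+2^{-T}\sqrt n .
$$

A lossless network is therefore learned to error $\eta\sqrt n$ with $O_\lambda(n^2/\eta^2)$ photons. Appendix D shows that this order is optimal for non-adaptive coherent inputs, whatever detectors are used.

## Conclusions

For a lossless network, discarding all output phases costs exactly one input pattern. The minimum of $n+1$ patterns is attained by a polynomial-time algorithm. Any fixed fraction of additional patterns gives dimension-independent stability and the optimal photon scaling.

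These results are theoretical. The exponents in Theorem 4 that come out of our proof are large, and the protocol has not been tested numerically. The efficient reconstruction also relies on the reference ensembles. It remains open whether $(1+\lambda)n$ patterns from the uniform or discrete (RECR) ensembles of [1] can be decoded efficiently.

## Appendix A: Proof of Theorem 2

The proof of sufficiency adapts Connelly's stress argument for generic global rigidity [14].

### 1. Stresses

Let $m=n+1$ and collect the inputs as the columns of $A\in\mathbb C^{n\times m}$. Rescaling columns does not affect twins, so we drop their normalisation. Write $\mu=(D_1,U,D_2)$, $M=D_1UD_2$ and $d_j=(D_1)_{jj}$. Let $\Phi(A,\mu)=|MA|^2$, taken entrywise.

The parameter $\mu$ ranges over a manifold of dimension $n^2+2n$. The map $\Phi$ is invariant under row phases and under $(D_1,D_2)\mapsto(tD_1,D_2/t)$. Hence $\partial_\mu\Phi$ has rank at most $n^2+n-1=nm-1$ everywhere. Call $\Lambda\in\mathbb R^{n\times m}$ a *stress* at $(A,\mu)$ if it is orthogonal to the image of $\partial_\mu\Phi$.

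With $\circ$ denoting the entrywise product, set
$$
\Gamma=(\Lambda\circ MA)A^\dagger,\qquad H=D_2^{-2}M^\dagger\Gamma,\qquad Y_j=A\operatorname{diag}(\Lambda_j)A^\dagger .
$$
Then $\Gamma_j=M_jY_j$ and $\Gamma=D_1^{-2}MH$, so
$$
M_j\,(Y_j-d_j^{-2}H)=0. \tag{6}
$$
At fixed $A$, the variation of $\langle\Lambda,\Phi\rangle$ is $2\operatorname{Re}\operatorname{tr}(\Gamma^\dagger\,\mathrm dM)$. Varying $U$, $D_1$ and $D_2$ in turn shows that $\Lambda$ is a stress exactly when
$$
H=H^\dagger,\qquad \operatorname{diag}(MHM^\dagger)=0,\qquad \operatorname{diag}H=0. \tag{7}
$$

**Lemma 6.** *On an open set of pairs $(A,\mu)$ of full measure, $\Phi(A,\mu)$ has rank $n$ and the stresses form a line. For a nonzero stress there, all off-diagonal entries of $H$ are nonzero and every $Y_j-d_j^{-2}H$ has rank $n-1$.*

*Proof.* We first find one such pair, using the matrix of [12, Example 2]. Put $\zeta=(i-1)/m$ and $F_{jl}=\delta_{jl}+\zeta$, for $j\le n$ and $l\le m$. The rows of $F$ are orthonormal. The matrix $|F|^2$ has entries $|\zeta|^2+(1-2/m)\delta_{jl}$, so it has rank $n$.

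Take $D_1=D_2=I$ and $A=U^\dagger F$, with $U$ to be chosen. Then $H=U^\dagger H_0U$, where $H_0=(\Lambda\circ F)F^\dagger$. Write $\Lambda_{jl}=\Lambda^0_{jl}-\nu_j$, where each row of $\Lambda^0$ sums to zero. Direct calculation gives
$$
(H_0)_{jk}=\bar\zeta\Lambda^0_{jj}+\zeta\Lambda^0_{jk}\quad(j\ne k),\qquad
(H_0)_{jj}=(1-2/m)\Lambda^0_{jj}-\nu_j .
$$
The numbers $\zeta,\bar\zeta$ are linearly independent over $\mathbb R$. The first two conditions in (7) therefore say that all rows of $\Lambda^0$ equal one vector $t$, and that $\nu_j=(1-2/m)t_j$. The entries $t_1,\dots,t_n$ are free and determine $t_m$.

Now let $U=e^{\eta J}$, where $J$ is anti-Hermitian and supported on the off-diagonal entries of the last row and column. Choose these entries so that $2\operatorname{Re}(\bar\zeta J_{nj})=n$ and $2\operatorname{Re}(\zeta J_{nj})=-j$. For $j<n$,
$$
H_{jj}=\eta\,(nt_j-jt_n)+O(\eta^2\|t\|).
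$$
Since $\operatorname{tr}H=0$, the third condition in (7) reduces to these $n-1$ linear equations in $t$. For small $\eta\ne0$, their solutions form a line, spanned by a vector with $t_j\to j$ as $\eta\to0$. For this vector, $H_{jk}\to\bar\zeta j+\zeta k\ne0$ when $j\neq k$. Also, $H_0=F\operatorname{diag}(t)F^\dagger-\operatorname{diag}(\nu)$, so
$$
U(Y_j-H)U^\dagger=\operatorname{diag}(\nu)-\nu_jI .
$$
This has rank $n-1$ because the $\nu_j$ are distinct. We have found the required pair.

To pass to generic pairs, choose $nm-1$ analytic vector fields in $\mu$ whose images under $\partial_\mu\Phi$ are independent at this pair. The vector of signed maximal minors of these images is analytic in $(A,\mu)$. Wherever it is nonzero, it spans the stresses. The remaining properties follow from the non-vanishing of finitely many entries and minors, since (6) bounds the ranks above by $n-1$. These are analytic functions on a connected manifold, and they are nonzero at our pair. Their zero sets are closed and null. ∎

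### 2. Sufficiency of $n+1$ inputs

Suppose (b) fails. The pairs $(A,\mu)$ with a twin form a semialgebraic set of positive measure, which therefore has interior. Semialgebraic families of nonempty sets admit semialgebraic selections, and semialgebraic maps are $C^1$ on a dense open set [15]. So, on some nonempty open set where Lemma 6 applies, there is a $C^1$ choice of twin $\mu'=\mu'(A,\mu)$ with
$$
\Phi(A,\mu'(A,\mu))=\Phi(A,\mu). \tag{8}
$$

Fix a point of this set and a nonzero stress $\Lambda$ there. Differentiating (8) in $\mu$ shows that the image of $\partial_\mu\Phi$ at $(A,\mu')$ contains the hyperplane $\Lambda^\perp$. By the rank bound it equals that hyperplane. Thus $\Lambda$ is also a stress at $(A,\mu')$.

Next, differentiate (8) in $A$ and pair with $\Lambda$. The term containing $\partial_A\mu'$ vanishes, which leaves
$$
M'^\dagger(\Lambda\circ M'A)=M^\dagger(\Lambda\circ MA).
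$$
Multiplying by $A^\dagger$ gives $D_2'^2H'=D_2^2H$. Both $H$ and $H'$ are Hermitian, and $H$ has no zero off-diagonal entry. Hence $D_2'^{-2}D_2^2$ is scalar. After rescaling $(D_1',D_2')$, which leaves $M'$ unchanged, we have $D_2'=D_2$ and $H'=H$.

Unitarity gives $\sum_jd_j^{-2}\Phi_{jl}=\|D_2\alpha_l\|^2$ for every $l$, and the same holds with $d_j'$. Since $\Phi$ has rank $n$, it follows that $D_1'=D_1$. By (6), $M_j$ and $M_j'$ lie in the same one-dimensional left kernel. They give the same intensities, which are not all zero, so they differ by a phase. This contradicts the choice of $\mu'$ and proves (b).

For (a), let $\mathcal B$ be the set of $F\in\mathbb C^{n\times m}$ such that $|QF|^2=|F|^2$ for some non-diagonal unitary $Q$. If $UD_2A\in\mathcal B$, then $D_1QUD_2$ is a twin of $D_1UD_2$. By (b), $\mathcal B$ is null. A unitary $U$ has a unitary twin exactly when $UA\in\mathcal B$, which proves (a). ∎

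### 3. Necessity

We use the mod-2 degree, as Xu does for single vectors [7], with an induction to handle adaptivity.

Unitaries modulo equivalence form a compact analytic manifold $\mathcal F$ of dimension $nd$, where $d=n-1$. The intensities for one input sum to one, so each input defines an analytic map $\mathcal F\to\mathbb R^d$. All manifolds below are without boundary. Part (c) is the case $\mathcal N=\mathcal F$, $m=n$ of the following claim.

*Let $\mathcal N\subset\mathcal F$ be an analytic submanifold of dimension $b$, and fix an adaptive rule for $m$ inputs. Suppose that $b>md$, or that $b=md>0$ and $\mathcal N$ is compact. Then almost every point of $\mathcal N$ shares its data with another point of $\mathcal N$.*

The set of points that share their data is a projection of a Borel set, so it is Lebesgue measurable. We may assume that $\mathcal N$ is connected. The case $m=0$ is immediate.

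For $m\ge1$, let $\varphi:\mathcal N\to\mathbb R^d$ be the map given by the first input, and let $q\le d$ be its maximal rank. By analyticity, this rank is attained on an open set of full measure. On each fibre of $\varphi$, the rest of the rule is a fixed rule for $m-1$ inputs.

If $b-q>(m-1)d$, cover that open set by countably many charts in which $\varphi$ is a coordinate projection. Apply the induction hypothesis to the local fibres, and then Fubini's theorem.

Otherwise $q=d$, $b=md$ and $\mathcal N$ is compact. The critical values of $\varphi$ are null by Sard's theorem, and submersions pull null sets back to null sets. So almost every point lies on a regular fibre, which is a compact analytic manifold of dimension $(m-1)d$. For $m\ge2$, induction and Fubini apply again. For $m=1$, the map $\varphi$ is not onto, so its mod-2 degree is zero [16]. Every regular fibre then has an even number of points, and none is a singleton. ∎

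## Appendix B: Recovery guarantee for Protocol 3

We return to the notation $M=(r\mid Z)$ and put $p_j=nr_j^2$. The analysis uses four deterministic conditions.

- **(H1) Reference inputs.** For all real $(p,q)$ and all complex row vectors $z$,
$$
\|(p,q)\|\le K\sum_l\Big|\frac pn+\frac{\langle q,\phi_l\rangle}{\sqrt n}\Big|,\qquad \sum_l|zf_l|^2\le K\|z\|^2 .
$$
- **(H2) Few dark outputs.** At most $k$ indices have $p_j<2/K$.
- **(H3) Observability.** Take any set $B$ of size $k$, any $g_1\in\mathbb C^n$, and any $\beta_2,\dots,\beta_L\in\mathbb C^n$ supported on $B$. The sequence $g_t=\Sigma^\dagger g_{t-1}+M^\dagger\beta_t$ obeys
$$
\|g_1\|^2+\sum_{t=2}^L\|\beta_t\|^2\le K^2\sum_{t=1}^L\|V^Tg_t\|^2 .
$$
- **(H4) Seed inputs.** If $k\ge1$, then for all noise arrays and all $j$, PhaseLift recovers $W_j$ up to phase with error at most $K\epsilon_j$.

**Proposition 7.** *Under (H1)–(H4), $\operatorname{dist}(M^\sharp,U)\le2^{18}K^{15}\epsilon^{\rm tot}+2^{-T}\sqrt n$.*

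**Proposition 8.** *The minimal ensemble satisfies (H1)–(H4) with probability at least $1-\gamma$, for $K=L=\lceil1600\,n^9\gamma^{-4}\rceil$. If $\sigma=s/n>0$, the redundant ensemble satisfies them with probability at least $1-C\sigma^{-6}\exp(-c\sigma^{33}n)$, for suitable $k$ and $L\le K=C\sigma^{-33}$.*

These two statements imply Theorem 4. In part (b), $s\ge1$ gives $\sigma\ge c\lambda$, while for $s=0$ the stated probability bound is vacuous. We prove Proposition 7 here and Proposition 8 in Appendix C.

### 1. The semidefinite program

**Lemma 9.** *Assume (H3). Let $D$ be a diagonal unitary that equals $1$ on $G$, and put $\Delta=\|\hat X-P_GX\|+\|\hat W-DW\|$. Every minimiser in Step 3 obeys $\|w_L-DM\|\le24K^5\Delta$.*

*Proof.* Replacing $(\hat W,w_t)$ by $(D^\dagger\hat W,D^\dagger w_t)$ preserves the constraints and the residuals (5). So we may take $D=I$. We call $(P_GX,W)$ the exact data.

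*Existence of an exact solution.* For vectors $u_1,\dots,u_L$, define $v_t=\Sigma v_{t-1}+Vu_t$ with $v_0=0$. Consider the linear map
$$
\mathcal C:(u_1,\dots,u_L)\mapsto(P_BMv_1,\dots,P_BMv_{L-1},v_L)\in(\mathbb C^B)^{L-1}\times\mathbb C^n.
$$
Its adjoint sends $(b_1,\dots,b_{L-1},x)$ to $(V^Th_t)_{t\le L}$, where $h_L=x$ and $h_t=\Sigma^\dagger h_{t+1}+M^\dagger b_t$. After reversing time, (H3) says that $\mathcal C^\dagger$ is bounded below by $1/K$. So $\mathcal C$ has a linear right inverse of norm at most $K$.

Apply this inverse to $(0,\dots,0,x)$ and regard the result as a linear function of $x$. We obtain matrices $u_t,v_t$ of operator norm at most $\sqrt LK\le K^2$, with $v_L=I$. Together with $w_t=Mv_t$, they form a feasible point. By (3), its residuals for the exact data vanish.

*Perturbation.* At any feasible point, the objectives for the exact and estimated data differ by at most $6LK^2\Delta\le6K^3\Delta$. The minimiser therefore has exact-data objective at most $\varrho=12K^3\Delta$. From now on, $(v_t,w_t,u_t)$ is the minimiser and $\rho_t^{(i)}$ are its exact-data residuals.

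*Error propagation.* Put $v'=v_t-Vu_t$ and $w'=w_t-Wu_t$. Define
$$
h_t=v_t-M^\dagger w_t=v'-M^\dagger w',\qquad \beta_t=-P_B(w'+w_{t-1}-2Xv').
$$
Since $P_Bw_{t-1}=0$, the first two lines of (5) become
$$
v'=M^Tw_{t-1}-h_{t-1}+\rho_t^{(1)},\qquad w'=2Xv'-w_{t-1}+\rho_t^{(2)}-\beta_t .
$$
Using $2M^\dagger X=I+\Sigma^\dagger$ and $\Sigma^\dagger M^T=M^\dagger$, and then the third line of (5), we obtain
$$
h_t=\Sigma^\dagger h_{t-1}+M^\dagger\beta_t-\Sigma^\dagger\rho_t^{(1)}-M^\dagger\rho_t^{(2)},\qquad V^Th_t=\rho_t^{(3)} .
$$

Let $g_0=0$ and $g_t=\Sigma^\dagger g_{t-1}+M^\dagger\beta_t$. Because $\Sigma$ and $M$ are unitary, $\|h_t-g_t\|\le\varrho$ and $\|V^Tg_t\|\le\varrho$. Applying (H3) to each column, together with Cauchy–Schwarz, gives
$$
\|g_L\|\le\|g_1\|+\sum_{t\ge2}\|\beta_t\|\le LK\varrho .
$$
Since $v_L=I$, we conclude that $\|w_L-M\|=\|h_L\|\le2K^2\varrho$. ∎

### 2. Proof of Proposition 7

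Consider one round. Let $e_j=\min_\theta\|\tilde M_j-e^{i\theta}M_j\|$ and $e=\operatorname{dist}(\tilde M,M)$, so that $e^2=\sum_je_j^2$. Put $q_j=2\delta\sqrt{p_j}\,x_j$.

By (H1), $1+\delta^2\|f_l\|^2\le2$. Since $\|Z_j\|,\|\tilde Z_j\|\le1$, Cauchy–Schwarz and (H1) also give
$$
\sum_l\big||Z_jf_l|^2-|\tilde Z_jf_l|^2\big|\le2Ke_j .
$$
By (2), the objective (4) at $(p_j,q_j)$ is thus at most $2K\delta^2e_j+2\epsilon_j$. The same bound holds at the minimiser. Write $E_j=\|(\hat p_j-p_j,\hat q_j-q_j)\|$ and $E^2=\sum_jE_j^2$. The triangle inequality and (H1) yield
$$
E\le4K^2\delta^2e+4K\epsilon^{\rm tot}. \tag{9}
$$

Next we count the dark rows that Step 2 misses. Let $J=\{j\in G:p_j<1/K\}$. By (H2) and $|B|=k$, each $j\in J$ can be matched with a distinct $j'\in B$ having $p_{j'}\ge2/K$. Since $\hat p_{j'}\le\hat p_j$, we have $E_j+E_{j'}\ge1/K$. Hence $|J|\le2K^2E^2$.

For $j\in G$ we have $|p_j^+-p_j|\le E_j+K^{-1}\mathbf 1_{j\in J}$. Therefore $\sum_{j\in G}|p_j^+-p_j|^2\le9E^2$. Using $p_j^+\ge1/K$ and $\|x_j\|\le1$, we also find
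$$
|\hat r_j-r_j|\le\sqrt K\,|p_j^+-p_j|,\qquad
\|\hat x_j-x_j\|\le\frac{\sqrt K}{2\delta}E_j+K|p_j^+-p_j| .
$$
The total error of $(\hat r_j,\hat x_j)_{j\in G}$ is consequently at most $KE/\delta$.

For the rows in $B$, choose the phases in $D$ according to (H4). With (9), this gives
$$
\Delta\le2KE/\delta+K\epsilon^{\rm tot}\le8K^3\delta e+9K^2\epsilon^{\rm tot}/\delta .
$$
Step 4 cannot increase the distance to $DM$, whose rows are unit vectors. By Lemma 9 and $\delta=2^{-9}K^{-8}$, the error after the round is at most
$$
24K^5\Delta\le e/2+2^{17}K^{15}\epsilon^{\rm tot}.
$$
The initial error is $\sqrt n$, and summing the geometric series proves the claim. ∎

## Appendix C: Proof of Proposition 8

### 1. Mathematical preliminaries

We use the following standard facts.

- **(F1)** A real function of a Haar unitary in $U(d)$ that is $b$-Lipschitz in Frobenius norm deviates from its mean by $t$ with probability at most $C\exp(-cdt^2/b^2)$ [17].
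- **(F2)** For normal matrices $A,A'$ and a $b$-Lipschitz function $\chi$, we have $\|\chi(A)-\chi(A')\|\le b\|A-A'\|$. This follows by expanding in the two eigenbases.
- **(F3)** For $a\ge b$, the singular values of a real standard Gaussian $a\times b$ matrix lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$ [18].
- **(F4)** If $y$ is uniform on the unit sphere of $\mathbb R^d$ and $P$ is an orthogonal projector of rank $s$, then $\big|\|Py\|^2-s/d\big|\le s/(4d)$ with probability at least $1-2e^{-cs}$ [19].
- **(F5)** If $U'$ is a Haar unitary, the eigenvalues of $U'^TU'$ have joint density proportional to $\prod_{i<j}|z_i-z_j|$ on the unit circle [20].

The matrix $UR$ is Haar distributed. So $r$ is the vector of moduli of a uniform complex unit vector. Given $r$, we can write $Z=OU'$, where $O$ is a real isometry onto $r^\perp$ and $U'$ is Haar in $U(d)$. Therefore
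$$
\Sigma=1\oplus S,\qquad S=Z^TZ=U'^TU',
$$
and $S$ is independent of $r$.

The law of $S$ is invariant under multiplication by a phase and under real orthogonal conjugation. Its real and imaginary parts are commuting symmetric matrices, so it has a real orthonormal eigenbasis. We may take this basis to be Haar distributed and independent of the eigenvalues.

Let $P$ project $\mathbb C^d$ onto its first $s$ coordinates, and put $P_t=S^tPS^{-t}$. In (H3), the first coordinate of $g_1$ appears directly in $V^Tg_1$. It therefore suffices to show that sequences $g_t=S^\dagger g_{t-1}+Z^\dagger\beta_t$ in $\mathbb C^d$ obey
$$
\|g_1\|^2+\sum_{t\ge2}\|\beta_t\|^2\le K^2Q,\qquad Q:=\sum_{t=1}^L\|Pg_t\|^2 . \tag{10}
$$

The next lemma is a discrete version of a known resolvent argument in control theory [21].

**Lemma 10.** *Let $a,\ell\in(0,1]$. For every $|\omega|=1$, suppose that $\|Py\|\ge a\|y\|$ on the span of the eigenvectors of $S$ with eigenvalues within distance $\ell$ of $\omega$. If $L_0\ge25/(a\ell)^2$, then $\sum_{t=1}^{L_0}P_t\succeq I$.*

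*Proof.* Splitting an arbitrary $y$ into its components in this span and its orthogonal complement gives
$$
a\|y\|\le\|Py\|+2\|(S-\omega)y\|/\ell .
$$
Take $y=\sum_{t=1}^{L_0}\omega^tS^{-t}x$, with $\|x\|=1$. The sum for $(S-\omega)y$ telescopes and has norm at most $2$. Taking $L^2$-norms over the unit circle, we get
$$
a\sqrt{L_0}\le\Big\langle x,\sum_{t=1}^{L_0}P_tx\Big\rangle^{1/2}+4/\ell .
$$
The left side is at least $5/\ell$, which proves the claim. ∎

### 2. The minimal ensemble

Let $b$ denote the sum in the first inequality of (H1). Then $|p|\le nb$ and $|q_i|\le\sqrt n\,b$, so $\|(p,q)\|\le\sqrt2\,nb$. Also $\sum_l|zf_l|^2\le2\|z\|^2$. This proves (H1). Condition (H4) is empty.

Each $r_j^2$ has the $\mathrm{Beta}(1,n-1)$ distribution, whose density is at most $n$. Hence (H2) fails with probability at most $2n/K\le\gamma/4$.

For (H3), take $\ell=\gamma/(2n^3)$ and $a=\gamma/(4n^{3/2})$. By (F5), the density of one eigenvalue given the others is proportional to the modulus of a polynomial of degree $d-1$. Each coefficient of a polynomial is bounded by its mean modulus on the circle. So this density is at most $d$ times the uniform one. A given pair of eigenvalues is then within distance $2\ell$ with probability at most $d\ell$. The probability that any pair is this close is at most $\gamma/4$.

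The first coordinate of a uniform real unit vector has modulus below $a$ with probability at most $a\sqrt d$. The probability that this happens for any eigenvector is at most $\gamma/4$.

Outside these events, Lemma 10 applies with $L_0=L$. Since $k=0$, all $\beta_t$ vanish, and (10) follows. ∎

### 3. The redundant ensemble

Put $k=\lfloor c_1\sigma^{33}n\rfloor$ and $K=C_1\sigma^{-33}$, where $c_1$ is chosen small and then $C_1$ large. Every exceptional event below has probability at most $C\sigma^{-6}\exp(-c\sigma^{33}n)$. We may assume this bound is below $1/2$, since otherwise the claim is vacuous after enlarging $C$.

**Condition (H1).** Let $\mathsf G$ be the $(d+2s)\times(d+s)$ standard Gaussian matrix whose rows are the nonzero $\sqrt n\,\phi_l$. By (F3), $\|\mathsf G\|_{\rm op}\le C\sqrt n$, which gives the second inequality.

Put $h=\lfloor c\sigma^3n\rfloor\le s/2$. Apply (F3) and a union bound over at most $\binom{3n}h$ choices of rows. With probability at least $1-2e^{-c\sigma^2n}$, deleting any $h$ rows of $\mathsf G$ leaves a matrix with smallest singular value at least $c\sigma\sqrt n$. On the other hand, deleting the $h$ entries of $\mathsf Gq$ of largest modulus leaves a vector of norm at most $\|\mathsf Gq\|_{\ell_1}/\sqrt{h+1}$. Together these give the Kashin-type bound
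$$
\|\mathsf Gq\|_{\ell_1}\ge c\sigma^{5/2}n\|q\|\qquad\text{for all }q .
$$

Let $b$ again denote the sum in (H1). The $s$ zero vectors give $|p|\le b/\sigma$. The remaining vectors give $\|\mathsf Gq\|_{\ell_1}\le nb+3n|p|$. Hence $\|(p,q)\|\le C\sigma^{-7/2}b$.

**Condition (H2).** Write $r_j^2=\tau_j/\sum_i\tau_i$, with independent standard exponential variables $\tau_j$. With probability at least $1-e^{-cn}$ their sum is at most $2n$. In that case $p_j<2/K$ implies $\tau_j<4/K$. For large $C_1$, the probability that this occurs for $k+1$ indices is at most
$$
\Big(\frac{4en}{K(k+1)}\Big)^{k+1}\le e^{-(k+1)} .
$$

**Condition (H3).** We proceed in four steps.

*Step 1: observability without dark outputs.* Let $\ell=c_2\sigma$, with $c_2$ small. Choose $O(1/\ell)$ points $\omega_i$ forming an $\ell$-net of the unit circle. Let $\chi_i$ be a $1/\ell$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ within distance $2\ell$ of $\omega_i$ and to $0$ beyond distance $3\ell$.

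By phase invariance, $\mathbb E\operatorname{tr}\chi_i(S)\le2n\ell$. By (F2), this trace is $2\sqrt n/\ell$-Lipschitz in $U'$. By (F1), except with probability $C\ell^{-1}e^{-cn^2\ell^4}$, at most $3c_2s$ eigenvalues lie within $2\ell$ of each $\omega_i$.

Given the eigenvalues, each corresponding real spectral subspace is uniformly distributed. Apply (F4) on a $1/4$-net of its unit sphere, which has at most $9^{3c_2s}$ points. For small $c_2$, except with probability $C\ell^{-1}e^{-cs}$, we obtain $\|Py\|^2\ge\frac\sigma2\|y\|^2$ on all these subspaces. The same bound holds on their complexifications.

Set $L_0=\lceil50/(\sigma\ell^2)\rceil\le C\sigma^{-3}$ and $L=2L_0$. By Lemma 10, the event
$$
\mathcal E=\Big\{\sum_{t=1}^{L_0}P_t\succeq I\Big\}
$$
holds outside these exceptional events. On $\mathcal E$, conjugation by powers of $S$ shows that any $L_0$ consecutive $P_t$ sum to at least $I$.

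*Step 2: eliminating $g_1$.* Put $\xi_1=Sg_1$ and $\xi_i=S^iZ^\dagger\beta_i$ for $i\ge2$. Then $S^tg_t=\sum_{i\le t}\xi_i$. With $F_i=\sum_{t=i}^LP_t$, it follows that
$$
Q=\sum_{i,i'=1}^L\langle\xi_i,F_{\max(i,i')}\,\xi_{i'}\rangle .
$$
Let $\psi(x)=1/\max(x,1)$. For $2\le i,i'\le L$, define
$$
\Omega_{ii'}=F_{\max(i,i')}-F_i\,\psi(F_1)\,F_{i'},\qquad N_{ii'}=ZS^{-i}\,\Omega_{ii'}\,S^{i'}Z^\dagger .
$$
On $\mathcal E$ we have $\psi(F_1)=F_1^{-1}$, and minimising over $\xi_1$ gives
$$
Q\ge\sum_{i,i'\ge2}\langle\beta_i,N_{ii'}\beta_{i'}\rangle. \tag{11}
$$

*Step 3: the mean of (11).* Condition on $r$. The substitution $Z\mapsto e^{i\theta}Z$ preserves the law of $Z$ and fixes every $P_t$. It multiplies $N_{ii'}$ by the $(i'-i)$-th power of $e^{2i\theta}$. Hence $\mathbb EN_{ii'}=0$ for $i\ne i'$.

Left multiplication of $Z$ by a real orthogonal matrix fixing $r$ also preserves its law, and it fixes $S$. Consequently
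$$
\mathbb EN_{ii}=\frac{\mathbb E\operatorname{tr}\Omega_{ii}}d\,(I-rr^T).
$$
We always have $\Omega_{ii}\succeq0$, because $\psi(F_1)^{-1}\succeq F_1\succeq F_i$. On $\mathcal E$,
$$
\langle x,\Omega_{ii}x\rangle=\min_y\big[\langle y,(F_1-F_i)y\rangle+\langle x+y,F_i(x+y)\rangle\big].
$$
Both $F_1-F_i$ and $F_i$ are nonempty sums of consecutive $P_t$. One has at least $L_0$ terms and so dominates $I$. If $P_t$ is any term of the other, both sums dominate $P_t$. The minimum is then at least $\frac12\|P_tx\|^2$, so $\operatorname{tr}\Omega_{ii}\ge s/2$ on $\mathcal E$. Since $\Pr(\mathcal E)\ge1/2$,
$$
\mathbb EN_{ii}\succeq\tfrac\sigma4\,(I-rr^T).
$$

The quantity $\|P_Br\|$ is a $1$-Lipschitz function of $UR$, with mean at most $\sqrt{k/n}$. By (F1) and a union bound, $\|P_Br\|^2\le1/2$ for all $|B|=k$, except with probability $Ce^{-cn}$. For such $r$, the mean of the right side of (11) is at least $\frac\sigma8\sum_i\|\beta_i\|^2$.

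*Step 4: concentration.* As functions of $U'$, each $P_t$ is $4L$-Lipschitz and each $F_i$ is $4L^2$-Lipschitz. By (F2), so is $\psi(F_1)$, with constant $4L^2$. Since $\|F_i\|_{\rm op}\le L$ and $\|\psi(F_1)\|_{\rm op}\le1$, each $N_{ii'}$ is $CL^4$-Lipschitz.

Apply (F1) to the real and imaginary parts of $\langle x,N_{ii'}y\rangle$, with $x,y$ in a $1/4$-net of the unit sphere of $\mathbb C^B$. This gives
$$
\|P_B(N_{ii'}-\mathbb EN_{ii'})P_B\|_{\rm op}\le\frac\sigma{16L}\qquad\text{for all }i,i'\text{ and all }|B|=k,
$$
except with probability
$$
CL^2\binom nk9^{4k}\exp(-cn\sigma^2L^{-10})\le C\sigma^{-6}\exp(-c\sigma^{32}n).
$$
The last inequality holds for small $c_1$, because $\binom nk\le(en/k)^k$.

It now follows from (11) that $Q\ge\frac\sigma{16}\sum_i\|\beta_i\|^2$. Finally, on $\mathcal E$ the triangle inequality gives
$$
\|g_1\|\le\langle\xi_1,F_1\xi_1\rangle^{1/2}\le\sqrt Q+L\Big(\sum_i\|\beta_i\|^2\Big)^{1/2}.
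$$
Thus (10), and hence (H3), holds with the constant $K_0=CL/\sqrt\sigma\le C\sigma^{-7/2}$ in place of $K$.

**Condition (H4).** Let $k\ge1$. Apply (H3), with constant $K_0$, to a set $B$ containing $j$. Take $\beta_L$ to be the $j$-th standard basis vector, and let $g_1$ and all other $\beta_t$ vanish. This gives $\|W_j\|\ge1/K_0$ for every $j$. Except with probability $Ce^{-cs}$, Theorem 1 in dimension $s+1$ then bounds the PhaseLift error by $CK_0\epsilon_j\le K\epsilon_j$. ∎

## Appendix D: Shot noise

### 1. Proof of Corollary 5

Let $y_{jl}$ be the photon count multiplied by $m/N$. Regard these numbers as noisy data for $U$. The noise has two parts, and for each we use $(\epsilon^{\rm tot})^2\le m\sum_{j,l}\epsilon_{jl}^2$ and $m\le2n$.

The counting error has variance $(m/N)|(M_0\alpha_l)_j|^2$. For this part, $\mathbb E(\epsilon^{\rm tot})^2\le m^3/N$.

The model error is at most $|(M_0-U)_j\alpha_l|\,|(M_0+U)_j\alpha_l|$. Each $\alpha_l$ is uniform on the unit sphere, because $R$ is Haar. The second moment of the model error is therefore at most $8\|(M_0-U)_j\|^2/n^2$. For this part, $\mathbb E(\epsilon^{\rm tot})^2\le32\|M_0-U\|^2$.

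Markov's inequality, Theorem 4(b) and the triangle inequality complete the proof. ∎

### 2. Optimality of the photon number

**Proposition 11.** *Let $n\ge C$ and $\eta\le c$. Consider a protocol with non-adaptive coherent inputs of total mean photon number $N$ and an arbitrary output measurement. If it learns every unitary to error $\eta\sqrt n$ with probability at least $1/2$, then $N\ge cn^2/\eta^2$.*

*Proof.* We use a standard packing argument. Put $h=\lfloor n/2\rfloor$. By (F1) applied to $\operatorname{Re}\operatorname{tr}Q$, a ball of radius $\sqrt h$ in $U(h)$ has measure at most $Ce^{-ch^2}$. So there are $e^{cn^2}$ unitaries $Q\in U(h)$ at mutual distances at least $\sqrt h$. Define
$$
U_Q=\begin{pmatrix}\cos\vartheta\,I&-\sin\vartheta\,Q^\dagger\\ \sin\vartheta\,Q&\cos\vartheta\,I\end{pmatrix},
$$
adding one trivial mode if $n$ is odd. Then $\|U_Q-I\|_{\rm op}\le\vartheta$.

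Let $\Pi$ project onto the first $h$ modes. The map $U\mapsto U^\dagger\Pi U$ is $2$-Lipschitz and invariant under row phases. At $U_Q$, it has the block $-\sin\vartheta\cos\vartheta\,Q$. Distinct members of the family are therefore at distance at least $c\vartheta\sqrt n$. With $\vartheta=C\eta$, the protocol identifies $Q$ with probability at least $1/2$.

Take $Q$ uniformly from the family. By averaging, we may fix the matrix $A$ of input amplitudes, with $\|A\|^2=N$. After a displacement by $-A$, the output is a coherent state with amplitudes $(U_Q-I)A$. These states occupy a common set of at most $n^2$ modes and have mean photon number at most $\vartheta^2N$.

By the Holevo bound [22], any measurement yields at most $n^2g(\vartheta^2N/n^2)$ nats about $Q$, where $g(x)=(1+x)\log(1+x)-x\log x$. Fano's inequality requires at least $cn^2$ nats. Since $g(x)\to0$ as $x\to0$, we conclude that $\vartheta^2N\ge cn^2$. ∎
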